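\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\diff}{{\rm d}}
\newcommand{\lev}{L\'{e}vy }
\newcommand{\cY}{\check{Y}}
\newcommand{\cA}{\overline{A}}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title[Reflected L\'evy processes and non-convex costs]{Optimality of reflected L\'evy processes in singular control with non-convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

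\begin{document}

\begin{abstract}
We study two-sided singular control with proportional control costs. The driving process is any real \lev process with finite mean, and the running cost is any continuous function that obeys a linear lower bound. We prove that an optimal strategy exists in the filtration of the \lev process, and that it can be chosen so that the controlled process is strong Markov and is the \lev process reflected in a closed set. This set may have infinitely many components. If the cost is $C^1$ and its derivative obeys the corresponding bound, we construct an optimal reflection path by path. We also determine when two barriers suffice, for processes with non-monotone paths and $C^1$ costs whose derivative tends to $\pm\infty$ at $\pm\infty$. A double barrier strategy that is optimal from every point between its barriers exists for all such costs if and only if the process has no jumps. It exists for all unimodal such costs if and only if the process does not jump in both directions.
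\\
\noindent \small{AMS 2020 Subject Classifications: 60G51, 93E20, 49J40}
\end{abstract}

\maketitle

\section{Introduction}

A controller observes a \lev process and may push it up or down at any time, at unit prices $C_U$ and $C_D$. The controlled process also incurs a running cost $f$, and all costs are discounted at rate $q$. This is the standard model of a stock of goods or cash that can be adjusted in both directions. We ask what an optimal strategy looks like when nothing is assumed about the shape of $f$ or the direction of the jumps.

The known solutions impose conditions under which the process is reflected at the two ends of an interval. Harrison and Taksar \cite{HT} treated Brownian motion with convex $f$, and Matom\"aki \cite{Mat} treated diffusions. Baurdoux and Yamazaki \cite{BY} treated spectrally negative \lev processes and looked for the weakest condition on $f$ that makes a doubly reflected process optimal. They require, among other things, that $f(y)+qC_Uy$ first decreases and then increases. They add a sign condition on an integral of the scale function, and verify it for convex $f$. For processes with jumps of both signs and convex $f$, the one-sided problem was solved by Noba and Yamazaki \cite{NY} and the two-sided problem by Mordecki and Oli\'u \cite{MO}; see \cite{MMO} for state-dependent prices.

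Much less is known without such conditions. The general existence theorems \cite{BR,Cohen,HS} are set in a weak formulation, in which the strategy may use randomness other than the driving process; the scarcity of existence results for non-convex costs is noted in \cite{DFM}. Strategies with several bands are familiar from de Finetti's dividend problem \cite{APP15,AM,Gerber} and its variants \cite{BER}. In those works the control acts in one direction and the process has no upward jumps.

Here the process is any \lev process with finite mean, and $f$ is any continuous function satisfying the lower bound in Assumption \ref{assump_f}. Our main result, Theorem \ref{thm_main}, says that reflection is still optimal. The line splits into an open set $A$ where the process is pushed up, an open set $B$ where it is pushed down, and a closed set $K$. There is an optimal strategy, adapted to the \lev process, under which the controlled process is strong Markov and solves the Skorokhod problem in $K$. For $C^1$ costs satisfying Assumption \ref{assump_C1}, Theorem \ref{thm_band} constructs an optimal strategy path by path from $A$ and $B$ alone. The set $K$ can have infinitely many components for every \lev process, even if $f$ is smooth.

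We then return to the question of \cite{BY}. For a process without positive jumps, the requirement that $f(y)+qC_Uy$ first decreases and then increases already makes reflection in an interval, possibly unbounded or degenerate, optimal from every point below its upper end (Proposition \ref{prop_sn}). The restriction on the jumps cannot be dropped. Among processes with non-monotone paths, Theorem \ref{thm_class} characterizes Brownian motions with drift and spectrally one-sided processes by the classes of costs for which double reflection is optimal.

The proof proceeds in four steps.
\begin{enumerate}
\item We allow control only at Poisson times, a device studied in \cite{Wang}, and let their rate grow. Translation invariance bounds the loss from waiting at a point by the oscillation of $f$ over the interval across which the process would be moved from that point. This estimate is the key to the paper. Its role is that of the Lewy--Stampacchia inequality \cite{LS} in obstacle problems, and it replaces both smooth fit and scale functions.
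\item The estimate shows that short displacements can be omitted at a small cost. This gives a verification lemma for functions that are only Lipschitz.
\item The cost is submodular in the strategy, so the pathwise upper limit of strategies with summable errors is optimal. The lattice method goes back to Topkis \cite{Topkis} and was used for games of singular control in \cite{DF}. Here it replaces convexity and weak convergence.
\item For $C^1$ costs, the estimate keeps the lower barriers apart from the upper barriers. The optimal process is then built from alternating one-sided reflections, as is done for two barriers in \cite{APP07}.
\end{enumerate}

Section \ref{sec_model} sets up the problem. Section \ref{sec_candidate} constructs a candidate value function, and Section \ref{sec_verif} verifies it. Section \ref{sec_main} proves the main theorem, and Section \ref{sec_band} gives the pathwise construction. Section \ref{sec_double} contains the examples and the results on double barrier strategies.

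We use ``increasing'' and ``decreasing'' in the strict sense. For a c\`adl\`ag function $\zeta$ we write $\Delta\zeta_t:=\zeta_t-\zeta_{t-}$, and $\zeta^c$ is its continuous part when it has finite variation. The closure of a set $A$ is $\cA$.

\section{Mathematical Formulation}\label{sec_model}

Let $X$ be a real \lev process with $X_0=0$ and $\E|X_1|<\infty$, and let $\mathbb F=(\mathcal F_t)$ be the usual augmentation of its natural filtration. Its \lev measure $\nu$ integrates $|z|\wedge z^2$, and its generator is
\[
\LL g(y)=\E[X_1]\,g'(y)+\frac{\sigma^2}2g''(y)+\int_{\R}\big[g(y+z)-g(y)-zg'(y)\big]\nu(\diff z).
\]
We apply $\LL$ to the class $\mathcal D$ of smooth functions whose derivatives of each order $n\geq1$ are bounded. For $g\in\mathcal D$ we have $(\LL g)'=\LL g'$, and $|\LL g|$ is at most a constant times $\|g'\|_\infty+\|g''\|_\infty$.

Fix $q>0$ and $C_U,C_D\in\R$ with $C_U+C_D>0$. A strategy $\pi=(U,D)$ consists of two nondecreasing, right-continuous, $\mathbb F$-adapted processes with $U_{0-}=D_{0-}=0$. It is admissible if $\E\int_{[0,\infty)}e^{-qt}(\diff U_t+\diff D_t)<\infty$. With $Y_t:=x+X_t+U_t-D_t$, the value function is
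\[
v(x):=\inf_{\pi\ \rm admissible}\E\Big[\int_0^\infty e^{-qt}f(Y_t)\diff t+\int_{[0,\infty)}e^{-qt}(C_U\diff U_t+C_D\diff D_t)\Big].
\]
The position at time $t$ just before the controller acts is $\cY_t:=Y_{t-}+\Delta X_t$, with $\cY_0=Y_{0-}=x$. The next assumption is in force throughout. It says that nothing is gained by sending the process to infinity.

\begin{assump}\label{assump_f}
The function $f:\R\to\R$ is continuous, and
\[
\liminf_{y\to\infty}\frac{f(y)}y>-qC_U,\qquad \limsup_{y\to-\infty}\frac{f(y)}y<qC_D.
\]
\end{assump}

For $-\infty\le a<b\le\infty$, the \emph{double barrier strategy} $\pi_{a,b}$ is the unique strategy for which $Y\in[a,b]$, $\diff U$ is carried by $\{t:Y_t=a\}$ and $\diff D$ is carried by $\{t:Y_t=b\}$; see \cite{KLRS}.

\subsection{Normalization}
Put $C:=(C_U+C_D)/2$ and $\kappa:=(C_U-C_D)/2$. For an admissible strategy,
\[
\E\int_{[0,\infty)}e^{-qt}\diff(U_t-D_t)=\E\int_0^\infty qe^{-qt}Y_t\diff t-x-\frac{\E[X_1]}q .
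\]
Replacing $f(y)$ by $f(y)+q\kappa y$ and both prices by $C$ therefore adds $\kappa(x+\E[X_1]/q)$ to the cost of every strategy. Our assumptions and conclusions are invariant under this change, so \emph{we take $C_U=C_D=C$ in the proofs}. There are then $\theta\in(0,C)$ and $c_0,c_1\geq0$ such that $\ell(y):=-c_1-(C-\theta)\sqrt{1+y^2}$ satisfies
\begin{equation}\label{lower}
(q-\LL)\ell(y)\le-c_0-q(C-\theta)|y|\le f(y),\quad y\in\R.
\end{equation}
Here $\theta$ may be taken as small, and then $c_1$ as large, as we wish.

Since $C>0$, a strategy is improved by passing to the Jordan decomposition of $U-D$. We thus identify a strategy from $x$ with the process $\xi:=x+U-D$, where $\xi_{0-}=x$. Then $Y=X+\xi$, and $V:=U+D$ is the variation of $\xi$, including the jump at time $0$. The cost is
\begin{equation}\label{cost}
J(x,\xi):=\E[\Lambda(x,\xi)],\qquad \Lambda(x,\xi):=\int_0^\infty e^{-qt}\big[f(Y_t)+qCV_t\big]\diff t .
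\end{equation}
By \eqref{lower},
\begin{equation}\label{coercive}
f(Y_t)+qCV_t\geq q\theta V_t-c_0-qC(|x|+|X_t|).
\end{equation}
Hence $J(x,\xi)\in(-\infty,\infty]$ is defined for every strategy, and a strategy with finite cost is admissible.

\subsection{The variational inequality}
Let $\mathcal W$ be the set of $C$-Lipschitz functions $w$ with $\liminf_{|y|\to\infty}w(y)/|y|>-C$. For $w\in\mathcal W$, let $A$ and $B$ be the largest open sets on which $w'=-C$ and $w'=C$, respectively, and let $K:=\R\setminus(A\cup B)$. The right endpoints of the components of $A$ are called \emph{lower barriers}, and the left endpoints of the components of $B$ are called \emph{upper barriers}. They are finite and lie in $K$. The set of points that can be reached from $y$ without loss is
\[
R(y):=\{z\in\R: w(y)=w(z)+C|y-z|\}=[r_-(y),r_+(y)].
\]
Thus $(y,r_+(y))$ is the longest interval in $A$ with left end $y$, and $(r_-(y),y)$ is the longest interval in $B$ with right end $y$; either may be empty. The graph of $R$ is closed, and $R$ maps bounded sets to bounded sets. Therefore, for continuous $k$, the functions
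\[
d(y):=r_+(y)-r_-(y)\quad\text{and}\quad \osc k(y):=\max_{R(y)}k-\min_{R(y)}k
\]
are upper semicontinuous. Let $\rho(y)$ be the endpoint of $R(y)$ farther from $y$, with $\rho(y)=r_+(y)$ in case of a tie. By maximality of the two intervals,
\begin{equation}\label{rho}
R(\rho(y))=\{\rho(y)\},\qquad \rho(y)\in K,\qquad d(y)/2\le|\rho(y)-y|\le d(y).
\end{equation}

A \emph{kernel} is a smooth probability density $\phi$ with compact support. We put $g^\phi(y):=\int g(y+s)\phi(s)\diff s$. For Lipschitz $w$, let $H_w$ be the distribution $(\LL-q)w+f$, so that $H_w^\phi=(\LL-q)w^\phi+f^\phi$. The inequalities $0\le H_w\le h$ mean that $0\le H_w^\phi\le h^\phi$ for all kernels.

\begin{definition}\label{def_vi}
A function $w\in\mathcal W$ \emph{solves the variational inequality} if $0\le H_w\le\osc k$ for some continuous function $k$.
\end{definition}

If $H_w$ is a continuous nonnegative function that vanishes on $K$, then this holds with $k=H_w$, by \eqref{rho}. That is the classical form of the condition.

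\section{The candidate value function}\label{sec_candidate}

\subsection{Existence}
\begin{proposition}\label{prop_key}
There is $w\in\mathcal W$ such that
\begin{equation}\label{key}
0\le H_w\le h,\qquad\text{where}\quad h(y):=\max_{z\in R(y)}\big\{f(y)-f(z)-qC|y-z|\big\}.
\end{equation}
Since $h\le\osc f$, this function solves the variational inequality.
\end{proposition}

\begin{proof}
For $\lambda\geq1$ let $f_\lambda$ be $f$ truncated at $\pm\sqrt\lambda$. Let $P_\lambda g(y):=\E[g(y+X_{\mathbf e})]$, where $\mathbf e$ is an independent exponential time with rate $q+\lambda$. Dynkin's formula gives
\begin{equation}\label{resolvent}
(q+\lambda)(P_\lambda g-g)=P_\lambda\LL g,\quad g\in\mathcal D.
\end{equation}
Taking $g\geq0$ with $g(0)=0$ and $g\geq1$ outside $(-\delta,\delta)$, we get $\p(|X_{\mathbf e}|\geq\delta)=O(1/\lambda)$ for each $\delta>0$. As $|f_\lambda|\le\sqrt\lambda$, it follows that $P_\lambda f_\lambda\to f$ locally uniformly.

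(i) Put $Mg(y):=\inf_z\{g(z)+C|y-z|\}$. The map
\[
g\mapsto (q+\lambda)^{-1}P_\lambda(f_\lambda+\lambda Mg)
\]
is a contraction on the bounded continuous functions. It preserves the inequality $g\geq\ell$, by \eqref{resolvent} and because $M\ell=\ell$ and $f_\lambda\geq(q-\LL)\ell$. Its fixed point $g_\lambda$ therefore satisfies $g_\lambda\geq\ell$. The function $w_\lambda:=Mg_\lambda$ is $C$-Lipschitz, and $\ell\le w_\lambda\le g_\lambda$. Define
\[
H_\lambda:=(q+\lambda)(g_\lambda-w_\lambda)=P_\lambda f_\lambda+\lambda(P_\lambda w_\lambda-w_\lambda)-qw_\lambda\geq0 .
\]
By \eqref{resolvent}, for every kernel $\phi$,
\begin{equation}\label{Hlambda}
0\le H_\lambda^\phi=(P_\lambda f_\lambda)^\phi+\frac\lambda{q+\lambda}P_\lambda\LL w_\lambda^\phi-qw_\lambda^\phi .
\end{equation}
For fixed $\phi$ the functions $\LL w^\phi_\lambda$ are bounded uniformly in $\lambda$. Thus \eqref{Hlambda} bounds $w_\lambda(0)$ from above as $\lambda\to\infty$. Along a sequence $\lambda\to\infty$, the functions $w_\lambda$ converge locally uniformly to a $C$-Lipschitz function $w\geq\ell$, and so $w\in\mathcal W$. By dominated convergence $\LL w_\lambda^\phi\to\LL w^\phi$ locally uniformly. Hence $H^\phi_\lambda\to H_w^\phi$ pointwise, and $H_w\geq0$.

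(ii) Fix $y$, and let $z_\lambda$ attain the infimum in $Mg_\lambda(y)$. The Lipschitz property gives $w_\lambda(z_\lambda)\geq w_\lambda(y)-C|y-z_\lambda|=g_\lambda(z_\lambda)\geq w_\lambda(z_\lambda)$, so that
\begin{equation}\label{zlambda}
w_\lambda(y)=w_\lambda(z_\lambda)+C|y-z_\lambda|.
\end{equation}
Since $P_\lambda$ is a convolution, $P_\lambda w_\lambda$ is also $C$-Lipschitz. The fixed point equation now yields
\begin{equation}\label{keylambda}
\begin{split}
H_\lambda(y)&=(q+\lambda)\big(g_\lambda(y)-g_\lambda(z_\lambda)-C|y-z_\lambda|\big)\\
&\le P_\lambda f_\lambda(y)-P_\lambda f_\lambda(z_\lambda)-qC|y-z_\lambda| .
\end{split}
\end{equation}
By \eqref{zlambda} and $w_\lambda\geq\ell$, the points $z_\lambda$ are bounded, locally uniformly in $y$, and their limit points lie in $R(y)$. So \eqref{keylambda} shows that the $H_\lambda$ are locally uniformly bounded and that $\limsup_\lambda H_\lambda(y)\le h(y)$. Fatou's lemma gives $H_w^\phi\le h^\phi$.
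\end{proof}

\subsection{Location of the barriers}
\begin{lemma}\label{lem_loc}
Let $w\in\mathcal W$ satisfy \eqref{key}.
\begin{enumerate}
\item If $b$ is an upper barrier, then $f(y)-qCy$ is not decreasing on any interval $[b,b+\delta]$. If $a$ is a lower barrier, then $f(y)+qCy$ is not increasing on any interval $[a-\delta,a]$. In particular $f'(a)\le-qC$ and $f'(b)\geq qC$ when $f$ is $C^1$.
\item If $f(y)/|y|\to\infty$ as $|y|\to\infty$, then $A\supset(-\infty,-N)$ and $B\supset(N,\infty)$ for some $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we consider only $B$.

(1) Suppose that $f(y)-qCy$ decreases on $[b,b+\delta]$, and shrink $\delta$ so that $(b,b+\delta)\subset B$. On this interval $R(y)=[b,y]$, and so $h=0$. For a kernel supported close to $0$ we get $(\LL-q)w^\phi+f^\phi=0$ near $b+\delta/2$. There $(w^\phi)'$ equals its global maximum $C$, so $\LL(w^\phi)'\le0$. Differentiating gives $(f^\phi)'\geq qC$ near $b+\delta/2$. This is impossible, since $f^\phi(y)-qCy$ decreases there.

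(2) If $y_0\notin B$, then $R(y)\subset[y_0,\infty)$ for all $y>y_0$. For a fixed kernel supported in $(0,1)$, \eqref{key} gives $(\LL-q)w^\phi(y_0)\le-\inf_{[y_0,\infty)}f$. The left side is $O(1+|y_0|)$, so $y_0$ is bounded from above.
\end{proof}

\section{Verification Lemma}\label{sec_verif}

\begin{theorem}[Verification lemma]\label{thm_verif}
Every solution $w\in\mathcal W$ of the variational inequality equals $v$. Consequently $v$ is the unique solution, and it satisfies \eqref{key}.
\end{theorem}

We first record some consequences of It\^o's formula. Call a stopping time $\tau$ \emph{localizing} for a strategy $\xi$ if $\tau$ is bounded and $|X|+V$ is bounded by a constant on $[0,\tau)$. An example is
\[
\tau_m:=m\wedge\inf\{t\geq0:|X_t|+V_t\geq m\}.
\]
For such $\tau$ and Lipschitz $g$, put
\[
G_g(\tau):=\E\Big[\int_0^\tau e^{-qt}f(Y_t)\diff t+C\int_{[0,\tau)}e^{-qt}\diff V_t+e^{-q\tau}g(\cY_\tau)\Big].
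\]
If $g\in\mathcal D$, the local martingale in It\^o's formula for $e^{-qt}g(Y_t)$ is a martingale, since $g'$ is bounded and $\nu$ integrates $|z|\wedge z^2$. Therefore
\begin{equation}\label{ito}
\begin{split}
G_g(\tau)-g(x)={}&\E\int_0^\tau e^{-qt}\big((\LL-q)g+f\big)(Y_t)\diff t+\E\int_0^\tau e^{-qt}\big(C\diff V^c_t+g'(Y_t)\diff\xi^c_t\big)\\
&+\E\sum_{0\le t<\tau}e^{-qt}\big(g(Y_t)-g(\cY_t)+C|\Delta\xi_t|\big).
\end{split}
\end{equation}
Given $w\in\mathcal W$, choose the constants in \eqref{lower} so that $\ell\le w$. Taking $g=\ell$ gives
\begin{equation}\label{apriori}
\theta\,\E\int_{[0,\tau)}e^{-qt}\diff V_t\le G_w(\tau)-\ell(x).
\end{equation}
If $\xi$ is admissible, then for any sequence of localizing times that increases to infinity,
\begin{equation}\label{limitG}
G_w(\tau)\longrightarrow J(x,\xi).
\end{equation}
Indeed, the negative part of $f$ grows at most linearly, and $e^{-q\tau}|\cY_\tau|$ is at most $\int_\tau^\infty qe^{-qt}(|x|+\sup_{s\le t}|X_s|+V_t)\diff t$, which tends to $0$ in $L^1$.

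Below, $\phi_\varepsilon$ denotes a kernel supported in $(-\varepsilon,\varepsilon)$. As $\varepsilon\to0$, we have $w^{\phi_\varepsilon}\to w$ uniformly and $f^{\phi_\varepsilon}\to f$ locally uniformly. Suppose that $\tau'\le\tau$ are localizing, and that on $[\tau',\tau)$ the strategy moves only by jumps, each with $Y_t\in R(\cY_t)$. For $g=w^{\phi_\varepsilon}$, the terms of the sum in \eqref{ito} over this period tend to $0$ and are bounded by $2C|\Delta\xi_t|$. Hence
\begin{equation}\label{lossless}
G_w(\tau)-G_w(\tau')=\lim_{\varepsilon\to0}\E\int_{\tau'}^\tau e^{-qt}H_w^{\phi_\varepsilon}(Y_t)\diff t .
\end{equation}

\begin{lemma}\label{lem_lower}
Let $w\in\mathcal W$ and $H_w\geq0$. Then $w(x)\le J(x,\xi)$ for every strategy. If equality holds, then almost surely:
\begin{enumerate}
\item $Y_t\in R(\cY_t)$ for all $t\geq0$;
\item if moreover $w$ is $C^1$ and $H_w$ is a continuous function, then $H_w(Y_t)=0$ for all $t$, $w'(Y_t)=-C$ for $\diff U$-a.e.\ $t$, and $w'(Y_t)=C$ for $\diff D$-a.e.\ $t$.
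\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\xi$ is admissible. Use \eqref{ito} with $g=w^{\phi_\varepsilon}$ and $\tau=\tau_m$. The first integrand is $H_w^{\phi_\varepsilon}\geq0$ up to an error that tends to $0$ uniformly. The other two terms have nonnegative integrands because $|g'|\le C$. Let $\varepsilon\to0$ and then $m\to\infty$. By Fatou's lemma and \eqref{limitG},
\[
J(x,\xi)-w(x)\geq\E\sum_{t\geq0}e^{-qt}\big(w(Y_t)-w(\cY_t)+C|\Delta\xi_t|\big)\geq0 .
\]
This proves the inequality and (1). In case (2), the same limit adds to the lower bound the expected discounted integral of $H_w(Y_t)\diff t+(C+w'(Y_t))\diff U^c_t+(C-w'(Y_t))\diff D^c_t$. Each of these terms must vanish. Now use the right-continuity of $Y$, and use (1) for the atoms of $\diff U$ and $\diff D$.
\end{proof}

\begin{lemma}\label{lem_upper}
Let $w\in\mathcal W$ solve the variational inequality, and let $\eta>0$. From every $x$ there is a strategy $\xi$ with $J(x,\xi)\le w(x)+\eta/q$ and the following properties. It is piecewise constant with finitely many jumps in finite time, and $Y_t\in R(\cY_t)$ and $\dist(Y_t,K)<\eta$ for all $t$.
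\end{lemma}

\begin{proof}
Take $k$ as in Definition \ref{def_vi}. The set $F:=\{y:\osc k(y)+d(y)\geq\eta\}$ is closed, and $\rho$ takes its values outside $F$ by \eqref{rho}. Leave the process alone until it is at a point $y\in F$, move it to $\rho(y)$, and repeat. This defines $\xi$ on $[0,T_\infty)$, where $T_1<T_2<\cdots$ are the times of intervention (set to $\infty$ if there are no more) and $T_\infty$ is their limit. On this interval $Y_t\notin F$. So $\dist(Y_t,K)<\eta$, and upper semicontinuity gives $\limsup_{\varepsilon\to0}H_w^{\phi_\varepsilon}(Y_t)\le\eta$. By \eqref{lossless} and Fatou's lemma,
\begin{equation}\label{etabound}
G_w(T_m\wedge\tau_m)\le w(x)+\eta/q,\quad m\geq1.
\end{equation}
The times $T_m\wedge\tau_m$ increase to $T_\infty$, so \eqref{apriori} gives $\E\int_{[0,T_\infty)}e^{-qt}\diff V_t<\infty$.

On $\{T_\infty<\infty\}$, the points $\cY_{T_m}$ are therefore almost surely bounded, and $d(\cY_{T_m})\le2|\Delta\xi_{T_m}|\to0$. Then $\osc k(\cY_{T_m})\to0$ too, which contradicts $\cY_{T_m}\in F$. Hence $T_\infty=\infty$ almost surely and $\xi$ is admissible. The bound on its cost follows from \eqref{etabound} and \eqref{limitG}.
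\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_verif}]
Lemma \ref{lem_lower} gives $w\le v$, and Lemma \ref{lem_upper} gives $v\le w$. The rest follows from Proposition \ref{prop_key}.
\end{proof}

\section{Optimality of reflection}\label{sec_main}

From now on $A$, $B$, $K$, $R$ and $\rho$ are those of the value function. In terms of the original prices, $A$ and $B$ are the largest open sets on which $v'=-C_U$ and $v'=C_D$.

\begin{theorem}\label{thm_main}
Let $X$ be a \lev process with finite mean, and let $f$ satisfy Assumption \ref{assump_f}. There is a measurable map $\Phi$ such that, for every $x\in\R$, the process $Y=\Phi(x,X)$ is the controlled process of an optimal admissible strategy $(U,D)$, and the following hold almost surely.
\begin{enumerate}
\item $Y_t\in K$ for all $t\geq0$.
\item The measure $\diff U$ is carried by $\{t:Y_t\in\partial A\}$, and $\diff D$ is carried by $\{t:Y_t\in\partial B\}$. At a jump of $U$ we have $(\cY_t,Y_t)\subset A$, and at a jump of $D$ we have $(Y_t,\cY_t)\subset B$.
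\item For a given $x'\geq x$, we have $\Phi(x,X)\le\Phi(x',X)$.
\item For a given finite stopping time $\tau$, we have $Y_{\tau+\cdot}=\Phi(Y_\tau,X_{\tau+\cdot}-X_\tau)$.
\end{enumerate}
In particular, $Y$ is a time-homogeneous strong Markov process.
\end{theorem}

The proof uses two lemmas. Write $e(x,\xi):=J(x,\xi)-v(x)\geq0$ for the error of a strategy.

\begin{lemma}\label{lem_lattice}
\begin{enumerate}
\item For strategies $\xi$ from $x$ and $\xi'$ from $x'$, we have $e(x\vee x',\xi\vee\xi')\le e(x,\xi)+e(x',\xi')$.
\item Suppose that $x_n\to x$ and $\sum_ne(x_n,\xi^n)<\infty$. Then $\zeta_t:=\limsup_n\xi^n_t$ has locally finite variation almost surely, and $\xi_t:=\zeta_{t+}$ is an optimal strategy from $x$.
\end{enumerate}
\end{lemma}

We call this strategy $\xi$ the \emph{upper limit} of the $\xi^n$.

\begin{proof}
(1) Real numbers satisfy
\[
|s\vee s'-u\vee u'|+|s\wedge s'-u\wedge u'|\le|s-u|+|s'-u'|.
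\]
So the variations of $\xi\vee\xi'$ and $\xi\wedge\xi'$ add up to at most those of $\xi$ and $\xi'$. The running costs of the two pairs have the same sum, and so do the values of $v$ at the starting points. Thus $e(x\vee x',\xi\vee\xi')+e(x\wedge x',\xi\wedge\xi')\le e(x,\xi)+e(x',\xi')$. Drop the second term.

(2) Let $\xi^{m,j}$ and $x_{m,j}$ be the maxima of $\xi^n$ and $x_n$ over $m\le n\le j$. By (1), $e(x_{m,j},\xi^{m,j})\le\sum_{n\geq m}e(x_n,\xi^n)$. By \eqref{coercive} and Fatou's lemma,
\[
\Lambda^*:=\liminf_m\liminf_j\Lambda(x_{m,j},\xi^{m,j})
\]
satisfies $\E[\Lambda^*]\le v(x)$. For every $t$ we have $\zeta_t=\lim_m\lim_j\xi^{m,j}_t$, and variation is lower semicontinuous under pointwise convergence. On the almost sure event where $\Lambda^*$ and $\int_0^\infty e^{-qt}|X_t|\diff t$ are finite, \eqref{coercive} therefore shows that $\zeta$ is finite and has locally finite variation. So $\xi$ is well defined, and it is adapted because $\mathbb F$ is right-continuous.

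At each continuity point $t$ of $\zeta$ we have $\xi_t=\zeta_t$, and the variation of $\xi$ up to $t$ is at most the iterated lower limit of the variations of $\xi^{m,j}$. Fatou's lemma in \eqref{cost} gives $\Lambda(x,\xi)\le\Lambda^*$. Hence $\xi$ is optimal.
\end{proof}

The Skorokhod conditions will be carried through this limit in the following form. Call a strategy \emph{non-crossing} if almost surely, for all $0\le s<t$ and $c\in\R$,
\begin{equation}\label{nocross}
\begin{aligned}
\xi_s\le c\ \text{ and }\ \inf_{s\le u\le t}\dist(c+X_u,A)>0&\quad\Longrightarrow\quad\xi_t\le c,\\
\xi_s\geq c\ \text{ and }\ \inf_{s\le u\le t}\dist(c+X_u,B)>0&\quad\Longrightarrow\quad\xi_t\geq c.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem_nocross}
\begin{enumerate}
\item The strategies of Lemma \ref{lem_upper} are non-crossing. Maxima and upper limits of non-crossing strategies are non-crossing.
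\item An optimal non-crossing strategy with $Y\in K$ has property (2) of Theorem \ref{thm_main}.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $y\le y'$ and $y'\notin\cA$, then $R(y)\subset(-\infty,y']$; the mirror statement holds for $B$. So a move from $y$ to a point of $R(y)$ cannot violate \eqref{nocross}. This proves the first claim, and the claim about maxima is immediate.

The distance conditions in \eqref{nocross} persist when $c$ is changed slightly and when $s$ and $t$ are increased slightly. If $\zeta_s\le c$, then $\xi^n_s\le c+\varepsilon$ for all large $n$. If $\zeta_s\geq c$, then $\xi^n_s\geq c-\varepsilon$ for infinitely many $n$. So \eqref{nocross} passes to $\zeta$, and then to its right limits.

(2) The assertion about jumps is Lemma \ref{lem_lower}(1). It implies that $U$ has no jumps in the set $S:=\{t:Y_t\notin\cA\}$. Let $t\in S$. By right-continuity there is $\varepsilon>0$ such that $\xi_s+X_u$ stays at a positive distance from $A$ for $s,u\in[t,t+\varepsilon]$. By \eqref{nocross} with $c=\xi_s$, the function $\xi$ is nonincreasing on $[t,t+\varepsilon]$, and so $\diff U$ does not charge $(t,t+\varepsilon)$. These open intervals cover all but countably many points of $S$. Hence $\diff U$ is carried by $\{t:Y_t\in\cA\cap K\}$, and $\cA\cap K=\partial A$. The argument for $D$ is the same.
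\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $\mathcal S(x)$ be the set of optimal non-crossing strategies from $x$ with $Y\in K$. Take the strategies of Lemma \ref{lem_upper} with $\eta=2^{-n}$. Since $K$ is closed, Lemmas \ref{lem_lattice} and \ref{lem_nocross} show that their upper limit is in $\mathcal S(x)$. Every element of $\mathcal S(x)$ has properties (1) and (2).

The set $\mathcal S(x)$ is closed under maxima and upper limits. Choose a nondecreasing sequence in it along which $\E\int_0^\infty e^{-qt}\arctan(\xi_t)\diff t$ tends to its supremum over $\mathcal S(x)$. Its upper limit $\xi^x$ attains the supremum. Since $\xi^x\vee\xi\in\mathcal S(x)$ for each $\xi\in\mathcal S(x)$, the strategy $\xi^x$ is the largest element of $\mathcal S(x)$.

If $x\le x'$, then $\xi^x\vee\xi^{x'}\in\mathcal S(x')$, and so $\xi^x\le\xi^{x'}$. Put $x_n:=2^{-n}\lceil2^nx\rceil$. The upper limit of the $\xi^{x_n}$ lies in $\mathcal S(x)$ and dominates $\xi^x$, so it equals $\xi^x$. It thus provides a version of $\xi^x$ that is jointly measurable in $x$ and the path of $X$. Put $\Phi(x,X):=X+\xi^x$. Then (1)--(3) hold.

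For (4), let $X':=X_{\tau+\cdot}-X_\tau$, which is a copy of $X$ independent of $\mathcal F_\tau$. Conditionally on $\mathcal F_\tau$, the process $Y_{\tau+\cdot}-X'$ is a non-crossing strategy for $X'$ from $Y_\tau$. Its conditional cost $J'$ is at least $v(Y_\tau)$. Let $\widetilde Y$ agree with $Y$ before $\tau$, and put $\widetilde Y_{\tau+\cdot}:=\Phi(Y_\tau,X')$. Merging two moves at time $\tau$ does not increase the variation, so the cost of $\widetilde Y-X$ is at most
\[
v(x)-\E\big[e^{-q\tau}(J'-v(Y_\tau))\big].
\]
Hence $J'=v(Y_\tau)$ almost surely, and $\widetilde Y-X$ is optimal. The first fact says that $Y_{\tau+\cdot}-X'$ lies conditionally in $\mathcal S(Y_\tau)$, so $Y\le\widetilde Y$. The additional move at time $\tau$ goes from $Y_\tau$ to a point of $R(Y_\tau)$, so $\widetilde Y-X$ is non-crossing. It therefore lies in $\mathcal S(x)$, and $\widetilde Y\le Y$.
\end{proof}

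The optimal strategy is unique for most prices.

\begin{proposition}
Fix $x$, $f$ and $C_U+C_D$. For all but countably many of the values of $C_U$ allowed by Assumption \ref{assump_f}, there is only one optimal strategy from $x$.
\end{proposition}

\begin{proof}
In the original problem, the cost of a strategy is affine in $\kappa=(C_U-C_D)/2$, with slope $\E\int_0^\infty qe^{-qt}(\xi_t-x)\diff t$. So $v(x)$ is concave in $\kappa$ on an open interval. Where it is differentiable, all optimal strategies have the same slope. If $\xi$ and $\xi'$ are optimal there, then so is $\xi\vee\xi'$, and equality of slopes forces $\xi=\xi\vee\xi'=\xi'$.
\end{proof}

\begin{remark}
With all starting points equal, Lemma \ref{lem_lattice} does not use the \lev property. Applied to a minimizing sequence, it gives an optimal strategy in any given filtration satisfying the usual conditions, for any adapted c\`adl\`ag $X$ with $\int_0^\infty e^{-qt}\E|X_t|\diff t<\infty$, provided that the value is finite.
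\end{remark}

\section{The band strategy}\label{sec_band}

We do not claim that properties (1) and (2) of Theorem \ref{thm_main} determine $Y$. Under the following assumption, which implies Assumption \ref{assump_f}, an optimal strategy can be constructed directly from $A$ and $B$.

\begin{assump}\label{assump_C1}
The function $f$ is $C^1$, $\liminf_{y\to\infty}f'(y)>-qC_U$, and $\limsup_{y\to-\infty}f'(y)<qC_D$.
\end{assump}

It is in force throughout this section. Let $A^*$ and $B^*$ be the closures of the sets of lower and upper barriers.

\begin{lemma}\label{lem_sep}
\begin{enumerate}
\item $A$ is bounded above, $B$ is bounded below, and $A^*\cap B^*=\emptyset$.
\item If $y\in\cB\setminus(B\cup B^*)$, then $B\cap(y-\delta,y+\delta)=(y-\delta,y)$ for some $\delta>0$. The mirror statement holds for $A$.
\item The set $\cA\cap\cB$ has no accumulation point. For $y$ in this set, $\rho(y)\neq y$ and $\rho(y)\notin\cA\cap\cB$.
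\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem_loc}(1) gives $A^*\subset\{f'\le-qC\}$ and $B^*\subset\{f'\geq qC\}$, which proves (1). For (2), take $\delta$ such that $(y-\delta,y+\delta)$ contains no upper barrier. Only one component of $B$ can meet this interval, and its right endpoint must be $y$. A point $y\in\cA\cap\cB$ is not in $A\cup B$ and misses one of $A^*$ and $B^*$. So (2) or its mirror applies. Hence $y$ is isolated in the closed set $\cA\cap\cB$, and $R(y)\neq\{y\}$. Now (3) follows from \eqref{rho}.
\end{proof}

\subsection{Reflection in one direction}
For a c\`adl\`ag path $\omega$, consider the nonnegative, nondecreasing, right-continuous functions $u$ with $\omega_t+u_t\notin A$ for all $t$. Such functions exist because $A$ is bounded above. Their pointwise infimum is again one of them, because $A$ is open. We denote it by $u^\omega$, put $u^\omega_{0-}:=0$, and call $\omega+u^\omega$ the \emph{upward reflection} of $\omega$. The \emph{downward reflection} is defined in the same way from $B$. By minimality, a reflection does not change if it is restarted at any time, from the position either before or after the push at that time.

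Let $u^{n}$ be the smallest such function when the constraint is imposed only at the times $j2^{-n}$, $j\geq0$. It moves the path only at these times, from a point of $A$ to the right end of its component.

\begin{lemma}\label{lem_one}
\begin{enumerate}
\item We have $u^n\le u^{n+1}\le u^\omega$ and $u^n_{t-}\to u^\omega_{t-}$ for every $t$.
\item If $\omega_t+u^\omega_{t-}\notin\cB$, then $\omega_t+u^\omega_t\notin\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The inequalities hold by minimality. The limit of the $u^n$ satisfies the constraint at dyadic times, so its right-continuous version satisfies it at all times and equals $u^\omega$. Left limits commute with the increasing limit.

(2) Suppose that $y:=\omega_t+u^\omega_t$ exceeds $y':=\omega_t+u^\omega_{t-}$. Then $[y',y)\subset\cA$. Otherwise the push could stop at a point outside $\cA$ and be completed a little later, contrary to minimality. As $y\notin A$, it follows that $y\in A^*$, and so $y\notin B\cup B^*$. Since $B$ does not meet $[y',y)$, Lemma \ref{lem_sep}(2) gives $y\notin\cB$.
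\end{proof}

Part (1) also shows that the reflection of an adapted process is adapted.

\subsection{Construction and optimality}
The \emph{band strategy} runs in phases, which begin at times $0=T_0<T_1<\cdots$. At time $T_k$, let $z:=\cY_{T_k}$. If $z\in\cA\cap\cB$, first move the process to $\rho(z)$ and call that point $z$.
\begin{itemize}
\item If $z\notin\cB$, the phase is \emph{upward}. The process $Y$ follows the upward reflection of $z+X_{T_k+\cdot}-X_{T_k}$ until $T_{k+1}:=\inf\{t>T_k:\cY_t\in\cB\}$.
\item If $z\in\cB$, then $z\notin\cA$ and the phase is \emph{downward}. The process $Y$ follows the downward reflection until $T_{k+1}:=\inf\{t>T_k:\cY_t\in\cA\}$.
\end{itemize}
A preliminary move to $\rho(z)$ has the same direction as the phase that follows it. By Lemma \ref{lem_one}(2) and right-continuity, an upward phase has positive length, $Y\notin A\cup\cB$ during it, and $\cY_{T_{k+1}}\in\cB$ if it ends. The mirror statements hold for downward phases. For $A=(-\infty,a)$ and $B=(b,\infty)$, the construction gives $\pi_{a,b}$.

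\begin{theorem}\label{thm_band}
Let $X$ be a \lev process with finite mean, and let $f$ satisfy Assumption \ref{assump_C1}. From every $x$, we have $T_k\to\infty$ almost surely, and the band strategy is admissible and optimal. Its controlled process stays in $K$ and is time-homogeneous and strong Markov.
\end{theorem}

\begin{proof}
(i) We first show that
\begin{equation}\label{phases}
G_v(T_k\wedge\tau_m)=v(x),\quad k\geq0,\ m\geq1.
\end{equation}
This is clear for $k=0$. Put $\tau':=T_k\wedge\tau_m$. Let $\tau:=T_{k+1}\wedge\tau_m$ if $T_k<\tau_m$ and the phase beginning at $T_k$ is upward, and let $\tau:=\tau'$ otherwise. In that phase replace $u^\omega$ by $u^n$, and call the resulting process $Y^n$. Then \eqref{lossless} applies to $Y^n$. We use it with kernels supported in $(-\varepsilon,0)$. Since $Y^n\le Y$, \eqref{key} gives
\[
0\le H_v^{\phi_\varepsilon}(Y^n_t)\le\sup\{h(y):Y^n_t-\varepsilon<y<Y_t\},\quad\tau'\le t<\tau.
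\]
Here $Y_t\notin A\cup\cB$. So $R(y)\subset[y,Y_t]$ for all $y<Y_t$ close to $Y_t$, and hence $h(y)\to0$ as $y\uparrow Y_t$. By Lemma \ref{lem_one}(1), $Y^n_t\to Y_t$ for almost every $t$. By bounded convergence, the right side of \eqref{lossless} for $Y^n$ tends to $0$ as $n\to\infty$. Its left side tends to $G_v(\tau)-G_v(\tau')$, by the same lemma and integration by parts in the control cost. Thus upward phases do not change $G_v$. Downward phases are treated with kernels supported in $(0,\varepsilon)$, and \eqref{phases} follows by induction.

(ii) Let $T_\infty:=\lim_kT_k$. By \eqref{phases} and \eqref{apriori}, $\E\int_{[0,T_\infty)}e^{-qt}\diff V_t<\infty$. On $\{T_\infty<\infty\}$, the points $\cY_{T_k}$ and $Y_{T_k}$ therefore converge almost surely to a common limit $y$. By Lemma \ref{lem_sep}(3), only finitely many phases then begin with a preliminary move. After them the phases alternate, and the points $\cY_{T_k}$ lie alternately in $\cB\setminus\cA$ and $\cA\setminus\cB$. Hence $y\in\cA\cap\cB$, and by symmetry we may assume that $y\notin B^*$. By Lemma \ref{lem_sep}(2), each late downward phase begins with $\cY_{T_k}\in(y-\delta,y)$ and $Y_{T_k}\le y-\delta$. This contradicts $Y_{T_k}\to y$. So $T_\infty=\infty$ almost surely and the strategy is admissible. It is optimal by \eqref{phases} and \eqref{limitG}.

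(iii) For every $t$, the process $Y$ agrees on some interval $[t,t+\varepsilon)$ with the construction restarted from $\cY_t$, and also with the construction restarted from $Y_t$. This follows from the restarting property of the two reflections, and from the fact that neither acts near a point outside $\cA\cup\cB$. Two paths with this local property that agree initially agree forever, as one sees by restarting at the infimum of the times where they differ. Hence $Y_{t+\cdot}$ is the construction applied to $Y_t$ and $X_{t+\cdot}-X_t$, for all $t$ simultaneously. The strong Markov property of $X$ now gives that of $Y$.
\end{proof}

\section{Conditions for optimality of double barrier strategies}\label{sec_double}

Let $\mathcal C$ be the class of $C^1$ costs with $f'(y)\to\pm\infty$ as $y\to\pm\infty$. We call $f\in\mathcal C$ \emph{unimodal} if there are $\alpha$ and $\beta$ such that $f'(y)+qC_U$ has the sign of $y-\alpha$ and $f'(y)-qC_D$ has the sign of $y-\beta$. Strictly convex costs in $\mathcal C$ are unimodal. We say that \emph{double reflection is optimal} for $f$ if there are finite $a<b$ such that $\pi_{a,b}$ is optimal from every $x\in[a,b]$.

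\begin{theorem}\label{thm_class}
Fix $q$, $C_U$ and $C_D$. Let $X$ be a \lev process with finite mean whose paths are not monotone.
\begin{enumerate}
\item Double reflection is optimal for every $f\in\mathcal C$ if and only if $\nu=0$.
\item Double reflection is optimal for every unimodal $f\in\mathcal C$ if and only if $\nu(0,\infty)=0$ or $\nu(-\infty,0)=0$.
\end{enumerate}
\end{theorem}

\subsection{Sufficiency}
Let $Y$ be the process of Theorem \ref{thm_main}, started from $x$.

\begin{lemma}\label{lem_skip}
Suppose that $X$ has no positive jumps. Let $x\le p<p'$ with $(p,p')\cap K=\emptyset$. If $Y$ ever exceeds $p$, then $(p,p')\subset A$, and $U$ jumps by at least $p'-p$ at $T:=\inf\{t:Y_t>p\}$.
\end{lemma}

\begin{proof}
Since $Y$ is right-continuous and avoids $(p,p')$, we have $Y_T\geq p'$. Also $\cY_T\le Y_{T-}\le p$. Apply Theorem \ref{thm_main}(2).
\end{proof}

The next result applies to every cost allowed by Assumption 2.1 of \cite{BY}. It needs neither the convexity required there nor the sign condition in Assumption 5.1 of that paper.

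\begin{proposition}\label{prop_sn}
Suppose that $X$ has no positive jumps, and that $\tilde f(y):=f(y)+qC_Uy$ is decreasing on $(-\infty,\alpha]$ and increasing on $[\alpha,\infty)$. Then there are $-\infty\le a\le\alpha\le b\le\infty$ such that $\pi_{a,b}$ is optimal from every $x\le b$. If $a=b$, this means that $Y$ is held at that point.
\end{proposition}

\begin{proof}
By Lemma \ref{lem_loc}(1), $A\subset(-\infty,\alpha)$ and $B\subset(\alpha,\infty)$. Suppose that $A$ has a bounded component $(p,p')$. Take $0<\delta<p'-p$ and $x\in(p-\delta,p)$, and put $T:=\inf\{t:U_t\geq\delta\}$. By Lemma \ref{lem_skip}, $Y\le p$ on $[0,T)$. By Theorem \ref{thm_main}(2), $D=0$ on $[0,T]$.

From $x+\delta$, do nothing before $T$ and follow $Y$ from $T$ on. The controlled process is $Y'=Y+\delta-U\wedge\delta$, and the variation of this strategy is $V-U\wedge\delta$. By \eqref{cost},
\[
v(x+\delta)-v(x)\le-C\delta+\E\int_0^Te^{-qt}\big[\tilde f(Y'_t)-\tilde f(Y_t)\big]\diff t\le-C\delta,
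\]
because $Y_t\le Y'_t\le p+\delta<\alpha$ for $t<T$. So $v'=-C$ on $(x,x+\delta)$, which contradicts $p\notin A$. Hence $A=(-\infty,a)$ for some $a\in[-\infty,\alpha]$.

Let $b:=\inf B$ and $x\le b$. Lemma \ref{lem_skip} shows that $Y\le b$. By Theorem \ref{thm_main}, $Y$ stays in $[a,b]$, $U$ acts only at $a$, and $D$ acts only at $b$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm_class}]
For $f\in\mathcal C$, Lemmas \ref{lem_loc} and \ref{lem_sep} show that $K$ is compact, $\min K\in A^*$, $\max K\in B^*$ and $A^*\cap B^*=\emptyset$. So the barriers in Proposition \ref{prop_sn} are finite and distinct. That proposition and its mirror image give (2).

For (1), let $b:=\min B^*$ and $a:=\max(A^*\cap(-\infty,b))$. Then $[a,b]\subset K$ and $B\subset(b,\infty)$. For every $\delta>0$, the set $B$ meets $(b,b+\delta)$ and $A$ meets $(a-\delta,a)$. In particular $b\notin\cA$, by Lemma \ref{lem_sep}(2). If $X$ is continuous and $x\in[a,b]$, then Lemma \ref{lem_skip} and its mirror image confine $Y$ to $[a,b]$. This interval meets $\partial A$ only at $a$ and $\partial B$ only at $b$. So the strategy is $\pi_{a,b}$.
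\end{proof}

\subsection{Examples and necessity}
We first show that $K$ can be complicated for every \lev process.

\begin{proposition}\label{prop_univ}
Let $F_-\supset(-\infty,-N]$ and $F_+\supset[N,\infty)$ be disjoint closed sets. There is a smooth $f\in\mathcal C$ for which $v$ is smooth, $\{v'=-C_U\}=F_-$ and $\{v'=C_D\}=F_+$. Moreover $H_v$ vanishes exactly on $K$, so every optimal strategy keeps $Y$ in $K$.
\end{proposition}

\begin{proof}
Take smooth functions $p_\pm\geq0$ that vanish exactly on $F_\pm$. Let $w$ be a primitive of $C(p_--p_+)/(p_-+p_+)$, so that $w\in\mathcal D\cap\mathcal W$. Take a smooth $H\geq0$ that is positive exactly on the interiors of $F_-$ and $F_+$ and equals $y^2$ for large $|y|$. Then $f:=H-(\LL-q)w$ is in $\mathcal C$ and $H_w=H$. By Theorem \ref{thm_verif}, $v=w$. The last claim is Lemma \ref{lem_lower}(2).
\end{proof}

\begin{lemma}\label{lem_nec}
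Suppose that $X$ is not monotone, $v$ is $C^1$ and $H_v$ is continuous. Let $a<b$ be finite, and let $\pi_{a,b}$ be optimal from every point of $[a,b]$. Then:
\begin{enumerate}
\item $H_v=0$ on $[a,b]$, $v'(a)=-C$ and $v'(b)=C$;
\item for $x\in(a,b)$ and $z$ in the support of $\nu$, we have $v'(x+z)=-C$ if $x+z<a$, and $v'(x+z)=C$ if $x+z>b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $X$ is not monotone, both $U$ and $D$ increase with positive probability. So (1) follows from Lemma \ref{lem_lower}(2). For (2), let $0<\varepsilon<|z|$. With positive probability, $X$ makes a jump of size within $\varepsilon$ of $z$ before it has moved by $\varepsilon$. Apply Lemma \ref{lem_lower}(1) at that jump, and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm_class}]
(1) By symmetry, assume that $-2\delta$ is in the support of $\nu$ for some $\delta>0$. Apply Proposition \ref{prop_univ} with $F_-=(-\infty,0]\cup[\delta,2\delta]$ and $F_+=[3\delta,\infty)$. Then $K=[0,\delta]\cup[2\delta,3\delta]$. If double reflection were optimal, Lemma \ref{lem_nec}(1) would force $[a,b]=[2\delta,3\delta]$. Part (2) of that lemma would then give $v'(\delta/2)=-C$, which is false.

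(2) Let $z_-<0<z_+$ be in the support of $\nu$. By symmetry assume that $z_-+z_+\le0$. We start from the quadratic cost and add a second band that can be reached by an upward jump. The downward jumps allow this to be done with a unimodal cost.

Let $v_0$ be the value function for $f_0(y)=y^2$. It is convex, because $J$ is jointly convex. Using the same $(U,D)$ from $x$ and $x\pm\delta$ gives $v_0(x+\delta)+v_0(x-\delta)-2v_0(x)\le2\delta^2/q$, so $v_0$ is $C^1$. By Lemma \ref{lem_loc}, there are finite $a_0<b_0$ with $\{v_0'=-C\}=(-\infty,a_0]$ and $\{v_0'=C\}=[b_0,\infty)$.

Put $H_0:=(\LL-q)v_0+f_0$. Outside $[a_0,b_0]$ the function $v_0$ is locally affine, so $H_0$ is $C^1$ there. By \eqref{key}, $H_0$ is a continuous function on $\R$ that vanishes on $[a_0,b_0]$. For $y>b_0$,
\[
H_0'(y)=2y-qC-m(y),\qquad m(y):=\int\big(C-v_0'(y+z)\big)\nu(\diff z).
\]
The function $m$ is nonincreasing, so $H_0$ is strictly convex on $[b_0,\infty)$. As $H_0\geq0=H_0(b_0)$, it follows that $H_0>0$ on $(b_0,\infty)$ and $2b_0-qC\geq m(b_0+)$.

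Choose $x_0\in(a_0,b_0)$ with $y_0:=x_0+z_+>b_0$. Since $y_0+z_-<b_0$, we can choose $b_0<y_1<y_0<y_2<y_3$ with $y_3+z_-<b_0$. Then $m_0:=m(y_3)>0$. Take a smooth $\chi:\R\to[0,1]$ such that
\begin{itemize}
\item $\chi=1$ on a neighborhood of $(-\infty,b_0]$ and on $[y_3,\infty)$;
\item $\chi=0$ on $[y_1,y_2]$;
\item $\chi'H_0\geq-m_0/2$ everywhere.
\end{itemize}
This is possible because $H_0(y)=O(y-b_0)$ as $y\downarrow b_0$, so that $\int_{b_0}^{y_1}\diff y/H_0(y)=\infty$. The function $f_1:=f_0-(1-\chi)H_0$ is $C^1$ and equals $f_0$ outside $(b_0,y_3)$. For $y>b_0$,
\[
f_1'(y)-qC=\chi(y)(2y-qC)+(1-\chi(y))m(y)+\chi'(y)H_0(y)\geq m_0/2 .
\]

Let $g$ be smooth and nondecreasing, with $g'$ supported in $[y_1,y_2]$ and $g'(y_0)>0$. Put
\[
w:=v_0-\varepsilon g,\qquad f:=f_1+\varepsilon(\LL-q)g .
\]
The first two derivatives of $(\LL-q)g$ are bounded. So for small $\varepsilon>0$, the function $f'$ is increasing on $(-\infty,b_0]$ and exceeds $qC$ on $[b_0,\infty)$. Thus $f\in\mathcal C$ is unimodal. For small $\varepsilon$ we also have $w\in\mathcal W$ and $w'>-C$ on $(a_0,\infty)$. Moreover $H_w=\chi H_0$ is continuous and nonnegative. It vanishes on $[a_0,b_0]\cup[y_1,y_2]$, and $|w'|=C$ outside this set. By Theorem \ref{thm_verif}, $w$ is the value function for $f$.

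Suppose that $\pi_{a,b}$ is optimal for $f$ from every point of $[a,b]$. Lemma \ref{lem_nec}(1) gives $a\le a_0$ and $b\geq b_0$. It also gives $b=b_0$, because $H_w>0$ just to the right of $b_0$. Part (2) of that lemma, applied to $x_0$ and $z_+$, then gives $w'(y_0)=C$. But $w'(y_0)=C-\varepsilon g'(y_0)<C$.
\end{proof}

\end{document}
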